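# SPARSE RANDOM AUDITS FOR CORRUPTION-ROBUST PARAMETER-FREE GRAPH-UNIMODAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider graph-unimodal bandits whose symmetric, heavy-tailed rewards may be altered by an adaptive adversary. The parameter-free policy APR-Local of Anonymous (2027) pays logarithmic regret only on the neighbors of the best arm. Its guarantee needs exactly symmetric i.i.d. rewards with a finite moment of order above one. We drop the moment condition, allow arbitrary departures from symmetric i.i.d. rewards, and determine what these departures cost. Our policy knows only the graph and has expected regret $O(A\log T+\Pi\,\mathbb EC_T)$ plus an explicit finite term. Here $A=\sum_{j\in\mathcal N(i^\star)}(\Delta_j+\sigma_j^2/\Delta_j)$ for quantile scales $\sigma_j$, $C_T$ is the total corruption above a free level per round, and $\Pi$ is the largest ratio of an arm's gap to its normalized ascent margin. Without corruption, the moment–gap coefficient falls from $M_j^{1/a_j}\Delta_j^{-1/a_j}$ to $M_j^{2/(1+a_j)}\Delta_j^{-1}$, matching the known lower bound at every tail exponent. The price $\Pi$ is optimal up to an absolute constant on every instance of every graph: any policy with a neighbor-local logarithmic guarantee pays at least $\Pi/6$ per unit of corruption.

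## 1 INTRODUCTION

When rewards are unimodal on a graph, an arm that beats its neighbors is optimal, so distant arms need not be explored forever. Anonymous (2027, Theorem 4) showed that this saving survives heavy tails with unknown parameters. For symmetric i.i.d. rewards whose centered $(1+a_j)$-th moments are at most $M_j$, with $a_j\in(0,1]$, their policy APR-Local satisfies

$$\mathbb ER_T=O\Big(\sum_{j\in\mathcal N(i^\star)}\big[\Delta_j+M_j^{1/a_j}\Delta_j^{-1/a_j}\big]\log T\Big)+C_{\rm climb},\qquad C_{\rm climb}<\infty. \tag{1}$$

That paper examines asymmetric perturbations only by simulation, and its upper and lower bounds differ when $a_j<1$. We ask for the strongest form of (1) that holds when the reward model is only approximately true.

The obstacle is that a local policy collects little evidence. It can afford only a constant number of samples from each neighbor per doubling of time, and almost none from other arms. With so few samples it must notice a wrong leader quickly, yet almost never abandon the right one. Stored estimates of gaps or scales cannot be trusted, because they may come from corrupted data.

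Our policy, Audit-Local, tests each neighbor against the leader over consecutive windows, using samples taken at random times. A passed test makes the next window longer and its sample smaller. A failed test does the opposite. The step sizes force the number of windows to be logarithmic on every trajectory. Window lengths then contract in expectation under a wrong leader, and sample sizes contract under the right one. The adversary can offset either contraction only by spending corruption.

The results are as follows.

1. One anytime, parameter-free policy has neighbor-local $\log T$ regret and an additive, linear cost of corruption (Theorem 6). Asymmetry or dependence below a fixed level per round is free.
2. The coefficient of the corruption is optimal, instance by instance, among all policies with a guarantee of the form (1) (Theorem 8).
3. The coefficient of $\log T$ needs no moments, improves on (1), and is optimal up to an absolute constant on every Gaussian instance (Corollary 7 and Proposition 9).

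## 2 RELATED WORK

**Symmetric heavy tails and robust estimation.** RMM-UCB (Tamás et al., 2025) is parameter-free under symmetry, with a $\log^2T$ bound. Anonymous (2027), the closest work to ours, obtains $\log T$ and localization. Zhong et al. (2021) and Dorn et al. (2025) use symmetry to handle noise without a mean. Trimmed means are classical robust estimators (Huber & Ronchetti, 2009), and Niss & Tewari (2020) use them in bandits with a known contamination level. Our endpoint combines a trimmed mean with the Dvoretzky–Kiefer–Wolfowitz inequality. The gain in the moment–gap power comes from these standard tools.

**Corrupted rewards.** Lykouris et al. (2018) introduced the corruption model and diluted corruption by random subsampling. Gupta et al. (2019) obtained an additive cost using growing epochs that discard old data. For rewards in $[0,1]$, Tsallis-INF has regret $O(\sum_{j\ne i^\star}\log T/\Delta_j+C)$ (Zimmert & Seldin, 2021). For linear bandits, Lee et al. (2021) combine the structure-dependent coefficient with an additive $C$, at horizon order $\log^2T$.

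Testing discarded arms at a decaying rate goes back to Bubeck & Slivkins (2012). Doubling a test window after a pass and halving it after an alarm is due to Auer & Chiang (2016). Their lower bound, like ours, finds a geometric phase with few exploratory pulls. We add a second state variable that tunes the sample size without a gap or scale estimate.

**Graph-unimodal bandits.** Yu & Mannor (2011) studied unimodality on graphs. OSUB (Combes & Proutiere, 2014) and IMED-UB (Saber et al., 2021) attain the exact neighbor constant in known parametric families. Poiani et al. (2025) use a local test as a stopping rule. We take from this literature the idea of certifying a leader against its neighbors. We know of no earlier neighbor-local guarantee under adversarial corruption, even for bounded rewards.

## 3 SETTING AND CONFIDENCE CONSTRUCTION

### 3.1 GRAPH-UNIMODAL BANDITS WITH CORRUPTED REWARDS

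Let $G$ be a known undirected graph on $K\ge2$ arms, with neighborhoods $\mathcal N(i)$ and $\mathcal N^+(i)=\mathcal N(i)\cup\{i\}$. An *instance* gives each arm a law $P_i$, symmetric about a center $\mu_i$, and a scale $\sigma_i>0$ such that

$$\mathbb P_{X\sim P_i}\{|X-\mu_i|>\sigma_i\}\le 1/4. \tag{2}$$

Every symmetric law has such a scale. The centers have a unique maximizer $i^\star$, and every other arm has a neighbor with a larger center. Put

$$\Delta_i=\mu_{i^\star}-\mu_i,\quad D=\max_i\Delta_i,\quad \sigma=\max_i\sigma_i,\quad g=\min_{i\ne i^\star}\max_{j\in\mathcal N(i)}(\mu_j-\mu_i),\quad \delta=\frac{g}{g+2\sigma}.$$

The *ascent margin* of $i\neq i^\star$ is

$$\delta_i=\max_{j\in\mathcal N(i):\,\mu_j>\mu_i}\ \frac{\mu_j-\mu_i}{\mu_j-\mu_i+\sigma_i+\sigma_j}\in[\delta,1),$$

and $j(i)$ denotes a maximizing neighbor. The two coefficients in our bound are

$$A=\sum_{j\in\mathcal N(i^\star)}\Big(\Delta_j+\frac{\sigma_j^2}{\Delta_j}\Big),\qquad \Pi=\max_{i\ne i^\star}\frac{\Delta_i}{\delta_i}\ \ge D. \tag{3}$$

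Let $\mathcal F_{t-1}$ contain everything that happened before round $t$. The round has three steps.

1. A clean vector $X_t$ with marginals $P_i$ is drawn independently of $\mathcal F_{t-1}$.
2. A possibly randomized adversary sees $\mathcal F_{t-1}$ and $X_t$ and chooses any $Y_t\in\mathbb R^K$.
3. The learner selects $I_t$ using its own history and a fresh independent coin, and observes $Y_{t,I_t}$.

The regret is $R_T=\sum_{t\le T}\Delta_{I_t}$, and $N_i(T)$ counts the pulls of $i$. Corruption is measured by

$$z_{t,i}=\min\Big\{1,\frac{|Y_{t,i}-X_{t,i}|}{\sigma_i}\Big\},\qquad c_t=\max_i\mathbb E[z_{t,i}\mid\mathcal F_{t-1}],\qquad C_T=\sum_{t\le T}(c_t-\tau)_+, \tag{4}$$

where $\tau=2^{-13}\delta$ is the free level. For a set $W$ of rounds, write $C(W)=\sum_{t\in W}(c_t-\tau)_+$.

This measure covers the usual models. The quantity $\mathbb EC_T$ is at most the expected number of altered rounds. It is also at most the additive budget $\mathbb E\sum_{t\le T}\max_i|Y_{t,i}-X_{t,i}|/\sigma_i$. If each reward has a conditional law within total variation $\eta$ of $P_i$, maximal coupling realizes the process with $c_t\le\eta$.

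The adversary must not see the current coin. Otherwise $O(\log T)$ alterations force linear regret on any policy with logarithmic clean regret (Liu & Shroff, 2019).

The learner knows only $G$. Logarithms are natural, and $\lesssim$ hides absolute constants only.

### 3.2 A SHIFTED TRIMMED-MEAN ENDPOINT

For a sample with empirical quantile function $\widehat F^{-1}$ and $|\epsilon|\le1/32$, define

$$U(\epsilon)=2\int_{1/4+\epsilon}^{3/4+\epsilon}\widehat F^{-1}(u)\,du. \tag{5}$$

Set $U=0$ for an empty sample.

A *window* $W$ is a block of $\ell$ consecutive rounds whose start and length are determined by the past. Arm $i$ is *sampled at rate $p$* in $W$ if, in each round, the learner pulls it and records the reward with probability $p$. Put $n=p\ell$ and $\bar c=\ell^{-1}\sum_{t\in W}c_t$. For the analysis, an interrupted window is completed with fictitious uncorrupted rounds.

Call the sample *$(x,y)$-regular* if three conditions hold:

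- It has at least $n/2$ entries.
- The empirical distribution function of its clean values is uniformly within $x$ of that of $P_i$.
- The sum of $z_{t,i}$ over its entries is at most $ny$.

**Lemma 1 (One window).** *Let $0<x,y\le1/32$ and $|\epsilon|\le1/32$. An $(x,y)$-regular sample of arm $i$ satisfies*

$$-4\sigma_i\big[(x-\epsilon)_++2y\big]\le U(\epsilon)-\mu_i\le4\sigma_i\big[(x+\epsilon)_++2y\big]. \tag{6}$$

*Conditionally on the past at the start of the window,*

$$\mathbb P\{\text{not }(x,y)\text{-regular}\}\le3e^{-nx^2}+\mathbb E\bar c/y, \tag{7}$$

$$\mathbb P\{\text{not }(y,y)\text{-regular},\ \bar c\le y/4\}\le4e^{-ny^2}. \tag{8}$$

Taking $x=|\epsilon|$ removes the sampling error from one side of (6). This makes a test valid even when its sample is much too small to resolve the gap. Section A gives the proof.

## 4 SPARSE AUDITS AND GRAPH-LOCAL LEARNING

### 4.1 THE POLICY

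Define window lengths, sample sizes and quantile shifts by

$$\ell_r=2^{13}K8^r,\qquad n_s=2^{13}4^s,\qquad \epsilon_s=2^{-s-5}.$$

**Audit-Local.** Choose any arm $v_0$. Epoch $k=1,2,\dots$ consists of a survey and a reign.

1. *Survey.* For $\ell_k$ rounds, pull and record a uniformly random arm with probability $2^{-k}$, and otherwise pull $v_{k-1}$. The new leader $v_k$ maximizes $U_i(0)$ over the recorded samples.
2. *Reign.* Each $j\in\mathcal N(v_k)$ has its own state $(r,s)$, initially $(k,k)$, and its own sequence of consecutive windows. A window in state $(r,s)$ has *level* $r$ and lasts $\ell_r$ rounds.
3. In each round of the reign, one random draw selects an *audit pull* of neighbor $j$ with probability $n_s/\ell_r$, using the state of $j$, or a *reference pull* of $v_k$ with probability $1/2$. With the remaining probability, pull $v_k$ without recording it.
4. When a window of $j$ ends, compute $U_j$ from its audit pulls and $U_{v_k}$ from the reference pulls in that window. The window *passes* if $U_j(\epsilon_s)<U_{v_k}(-\epsilon_r)$ and *fails* otherwise. Update
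$$(r,s)\leftarrow\begin{cases}(r+1,\ \max\{s-1,0\})&\text{after a pass},\\ (r-1,\ s+2)&\text{after a failure}.\end{cases}$$
5. End the reign as soon as some neighbor has $s>r$. Unfinished windows are discarded.

Let $L_k\le\infty$ be the length of reign $k$. If the reign ends, let $\rho_k$ be the level of a window whose failure ends it.

**Lemma 2 (Pathwise window growth).** *Number the windows of a neighbor in reign $k$ by $b=0,1,\dots$. Window $b$ has level at least $k+b/5$. For real $q\ge1$, each neighbor begins at most $5q$ windows in the first $\ell_q$ rounds of the reign. If the reign ends, each neighbor begins at most $15\rho_k$ windows in it.*

In particular, each audit probability is at most $2^{-r}/K\le1/(2K)$, so step 3 is well defined.

### 4.2 ROBUST ASCENT AND REGRET

The following quantities appear only in the analysis:

$$\theta=\frac{\delta}{32},\qquad \theta_i=\frac{\delta_i}{32},\qquad \phi_i=\max\Big\{\theta_i,\frac{\Delta_i}{32(D+2\sigma)}\Big\},\qquad \eta_r=2^{-r}\sqrt{\log(8K2^r\ell_r)}.$$

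The sequence $\eta_r$ decreases to zero, while $\eta_r\ell_r$ increases. Let $k_0$ be the least positive integer with $\eta_{k_0}\le\theta$. A window is *mature* if its level is at least $k_0$.

**Lemma 3 (Decision errors).** *Let $W$ be a window of neighbor $j$ in state $(r,s)$ under leader $v$. Conditionally on the past at its start:*

*(a) If $v\ne i^\star$ and $j=j(v)$, then $\mathbb P\{\text{pass}\}\le\frac1{64}+2\,\mathbb EC(W)/(\theta_v\ell_r)$.*

*(b) If $v=i^\star$, $W$ is mature and $\epsilon_s\le\Delta_j/(16\sigma_j)$, then $\mathbb P\{\text{fail}\}\le\frac1{64}+2\,\mathbb EC(W)/(\theta\ell_r)$.*

*(c) If $v=i^\star$, $W$ is mature and $s\ge r-2$, then $\mathbb P\{\text{fail},\,C(W)<\theta\ell_r/8\}\le2^{-r}/(K\ell_r)$.*

*(d) If instead $W$ is survey $k$, and $i\ne i^\star$ has $\phi_i\ge\eta_k$, then $\mathbb P\{v_k=i,\,C(W)<\phi_i\ell_k/8\}\le2^{-k}/(K\ell_k)$.*

Fix $T$, and let the policy run forever with no corruption after round $T$. This changes neither $R_T$ nor $C_T$. Sums over $k$ below range over the epochs that occur. Let $\mathcal W$ contain the epochs with $v_k\ne i^\star$, and let $\mathcal E$ contain those with $v_k=i^\star$ whose reign ends. Put

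$$\omega_i=\Delta_i+D\theta,\qquad B=\Pi\,\mathbb EC_T+(D+\sigma)k_0^2\,\theta\ell_{k_0}.$$

**Lemma 4 (Ascent under corruption).** *Each of*

$$\mathbb E\sum_{k\in\mathcal W}\omega_{v_k}(\ell_k+L_k),\qquad D\theta\,\mathbb E\sum_{k\in\mathcal E}\ell_{\rho_k},\qquad DK\,\mathbb E\sum_kn_k$$

*is at most an absolute constant times $B$.*

**Lemma 5 (Local audit count).** *Audit pulls made by round $T$ during reigns of $i^\star$ have expected regret $\lesssim A\log(eT)+B$.*

**Theorem 6 (Neighbor-localized regret under corruption).** *For every graph, instance, adversary and $T\ge1$, Audit-Local satisfies*

$$\mathbb ER_T\ \lesssim\ \sum_{j\in\mathcal N(i^\star)}\Big(\Delta_j+\frac{\sigma_j^2}{\Delta_j}\Big)\log(eT)\ +\ \Pi\,\mathbb EC_T\ +\ \frac{(D+\sigma)K}{\delta^2}\log^4\frac{eK}{\delta}. \tag{9}$$

*The expected regret from arms outside $\mathcal N^+(i^\star)$ obeys (9) without its first term.*

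*Proof sketch.* Electing a wrong leader $v$ in a late survey, or keeping it in place, takes corruption of order $\delta_v$ per round. The resulting regret is of order $\omega_v\lesssim\Pi\delta_v$ per round. Deposing $i^\star$ takes a rare event or a corrupted window long enough to pay for the restart. Lemma 4 collects these charges. Only a reign of $i^\star$ that never ends contributes the logarithm in Lemma 5. Sections B–D give the complete proof. □

**Corollary 7 (Moment classes and persistent asymmetry).** *Suppose $P_j$ has centered $(1+a_j)$-th moment at most $M_j$, with $a_j\in(0,1]$. Take $\sigma_j=(4M_j)^{1/(1+a_j)}$, or $\sigma_j=g$ if $M_j=0$. If every reward has a conditional law within total variation $\tau$ of its reference law, then*

$$\mathbb ER_T\lesssim\sum_{j\in\mathcal N(i^\star)}\Big[\Delta_j+\frac{M_j^{2/(1+a_j)}}{\Delta_j}\Big]\log(eT)+\frac{(D+\sigma)K}{\delta^2}\log^4\frac{eK}{\delta}.$$

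*Proof.* Markov's inequality gives (2), and maximal coupling gives $C_T=0$. □

This implies (1). With $u=M_j^{1/(1+a_j)}/\Delta_j$, the new coefficient is $\Delta_j(1+u^2)$ and the old one is $\Delta_j(1+u^{1+1/a_j})$. The first is at most twice the second, and their ratio tends to zero as $u\to\infty$ when $a_j<1$.

**All-arm specialization.** Every instance with a unique optimum is unimodal on the complete graph. There $\delta_i\ge\Delta_i/(\Delta_i+2\sigma)$, so $\Pi\le D+2\sigma$. Theorem 6 then gives regret of order

$$\sum_{j\ne i^\star}\Big(\Delta_j+\frac{\sigma_j^2}{\Delta_j}\Big)\log(eT)+(D+\sigma)\,\mathbb EC_T$$

plus the finite term. This extends the APR-UCB guarantee of Anonymous (2027, Theorem 6) in the same way.

## 5 INFORMATION BENCHMARKS

The price $\Pi$ can be much larger than the all-arm price $D+2\sigma$. On a path with equal scales, constant slope $g$ and the optimum in the middle, $\Pi=D+(K-1)\sigma$. The next theorem shows that localization itself causes this increase.

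Call a policy *neighbor-local* if, on every uncorrupted instance,

$$\limsup_{T\to\infty}\mathbb ER_T/\log T\le\Gamma,$$

where $\Gamma<\infty$ depends only on $G$, $i^\star$ and the laws of the arms in $\mathcal N^+(i^\star)$. The proof uses this property only on translates of the given laws. A guarantee over a moment class, such as (1), therefore suffices for instances in that class.

**Theorem 8 (Price of localization).** *Fix an instance, a neighbor-local policy, an arm $i\ne i^\star$ and an integer $q\ge2$. For infinitely many $T$, an adversary that adds deterministic shifts achieves*

$$c_t\le3\delta_i\ \text{ for all }t>T/q,\qquad \mathbb ER_T\ge\Delta_iT/2.$$

*Consequently, suppose that for some finite $\pi,\tau'\ge0$ the policy satisfies*

$$\mathbb ER_T\le\pi\,\mathbb E\sum_{t\le T}(c_t-\tau')_++o(T)$$

*on this instance, uniformly over adversaries. Then $\pi\ge\Pi/6$ and $\tau'<3\min_{i\ne i^\star}\delta_i$.*

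*Proof sketch.* The adversary first imitates an instance in which $i$ is optimal and all distant arms are very poor. A neighbor-local policy then has long periods in which it is unlikely to pull a distant arm. During such a period, the adversary needs to maintain the imitation only on $\mathcal N^+(i)$. Section E gives the details. □

When the scales are equal, $\min_i\delta_i=\delta$, so the free level $\tau$ is also optimal up to an absolute constant.

**Proposition 9 (Logarithmic coefficient).** *Suppose a policy has $\mathbb ER_T=o(T^\alpha)$ for all $\alpha>0$ on every uncorrupted instance with finite variances. On any instance whose laws are Gaussian with variances $\sigma_j^2/4$, it has $\liminf_T\mathbb ER_T/\log T\ge A/3$.*

The $\sigma_j^2/\Delta_j$ part of this bound is Theorem 7 of Anonymous (2027). A mixture alternative supplies the $\Delta_j$ part.

Table 1: Coefficients of $\log T$ and of corruption, with constant factors and finite terms omitted.

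| Method | Clean rewards | Growing arms | Per-arm coefficient | Corruption price |
|---|---|---|---|---|
| Tsallis-INF | In $[0,1]$ | All | $\Delta_j^{-1}$ | $1$ |
| APR-Local | Symmetric, finite moment | $\mathcal N(i^\star)$ | $\Delta_j+M_j^{1/a_j}\Delta_j^{-1/a_j}$ | No guarantee |
| Audit-Local | Symmetric | $\mathcal N(i^\star)$ | $\Delta_j+\sigma_j^2/\Delta_j$ | $\Pi$ |
| Lower bounds | Symmetric | $\mathcal N(i^\star)$ | $\Delta_j+\sigma_j^2/\Delta_j$ (Gaussian) | $\Pi$ (every instance) |

## 6 CONCLUSION

Neighbor-local logarithmic regret needs neither moments nor exact symmetry or independence. Departures from the model above a free level cost $\Theta(\Pi)$ per unit, and no neighbor-local policy can do better on any instance. The optimality statements hold up to absolute constants, which are large in our proof. We do not claim that $A$ is optimal for each non-Gaussian law or that the finite term is optimal, and we report no experiments.

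## A COMPLETE CONFIDENCE PROOF

*Proof of Lemma 1. Step 1: the population functional.* Let $F$ be the distribution function of $P_i$. Put $F^{-1}(u)=\inf\{x:F(x)\ge u\}$ and

$$m(h)=2\int_{1/4+h}^{3/4+h}F^{-1}(u)\,du.$$

Symmetry gives $F^{-1}(u)+F^{-1}(1-u)=2\mu_i$ for almost every $u$, so $m(0)=\mu_i$. Symmetry and (2) give $|F^{-1}(u)-\mu_i|\le\sigma_i$ for $1/8<u<7/8$. Hence $m$ is nondecreasing and $4\sigma_i$-Lipschitz on $[-1/8,1/8]$.

*Step 2: a regular sample.* Let $N$ be the sample size and $Z$ the sum of its values $z_{t,i}$. Let $\alpha$ be the fraction of entries with $z_{t,i}=1$, and put $\beta=Z/N-\alpha$. Regularity gives $\alpha+\beta\le2y$.

Restore every entry with $z_{t,i}<1$ to its clean value. The resulting empirical distribution function $\widetilde F$ is uniformly within $x+\alpha$ of $F$. Therefore

$$F^{-1}(u-x-\alpha)\le\widetilde F^{-1}(u)\le F^{-1}(u+x+\alpha)$$

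on the range of integration. The endpoint $\widetilde U(\epsilon)$ of the restored sample thus lies between $m(\epsilon-x-\alpha)$ and $m(\epsilon+x+\alpha)$. Both arguments belong to $[-1/8,1/8]$.

Sorting two vectors does not increase their $\ell_1$ distance, so

$$|U(\epsilon)-\widetilde U(\epsilon)|\le2\int_0^1|\widehat F^{-1}-\widetilde F^{-1}|\le2\sigma_i\beta.$$

Step 1 and $\alpha+\beta\le2y$ now give (6).

*Step 3: probabilities.* Let $\xi_t$ indicate that round $t$ is recorded for this sample. Given $\mathcal F_{t-1}$, $X_t$ and $Y_t$, it is Bernoulli$(p)$. Within the window, the pairs $(\xi_t,X_{t,i})$ are therefore i.i.d. with independent coordinates.

Chernoff's bound gives $\mathbb P\{N<n/2\}\le e^{-n/8}\le e^{-nx^2}$. The empirical distribution function of $N$ i.i.d. observations has uniform error above $x$ with probability at most $2e^{-2Nx^2}$ (Massart, 1990). Apply this conditionally on the $\xi_t$. The first two regularity conditions then fail with total probability at most $3e^{-nx^2}$.

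Next, $\mathbb E[\xi_tz_{t,i}\mid\mathcal F_{t-1}]\le pc_t$. Hence $\mathbb EZ\le n\,\mathbb E\bar c$, and Markov's inequality proves (7).

Since $e^z\le1+2z$ on $[0,1]$, successive conditioning also gives $\mathbb Ee^{Z-2n\bar c}\le1$. It follows that

$$\mathbb P\{Z>ny,\ \bar c\le y/4\}\le e^{-ny/2}\le e^{-ny^2},$$

which proves (8). □

## B WINDOW GROWTH AND SEQUENTIAL VALIDITY

*Proof of Lemma 2.* A failure leaves $2r+s$ unchanged, and a pass increases it by at least one. Suppose window $b$ has state $(r,s)$ and follows $P$ passes and $F$ failures. Since it begins, $s\le r$. Thus

$$r-k=P-F,\qquad 3r\ge2r+s\ge3k+P.$$

These relations give $b=2P-(r-k)\le5(r-k)$, the first claim.

If window $b\ge1$ begins in the first $\ell_q$ rounds, then window $b-1$ has level at most $q$. The first claim gives $b-1\le5(q-1)$, so $b+1\le5q$.

Finally, consider the neighbor that ends the reign. It has at most $5\rho_k$ windows. Monotonicity of $2r+s$ shows that each has level at most $3\rho_k/2$. Hence $L_k\le5\rho_k\ell_{3\rho_k/2}\le\ell_{3\rho_k}$. Apply the second claim with $q=3\rho_k$. □

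We record some consequences of the definitions. For all levels and all $j\ne i^\star$,

$$n_s\epsilon_s^2=8,\quad \ell_r/2\ge n_r,\quad \tau=2^{-8}\theta,\quad 64\sigma\theta\le g\le\Delta_j,\quad 8e^{-4^r\eta_r^2}=\frac{2^{-r}}{K\ell_r}. \tag{10}$$

For $r\ge k_0$,

$$4^r\theta^2\ge r,\qquad 2^{-r}\le\theta,\qquad Kn_r=2^{-r}\ell_r\le\theta\ell_r. \tag{11}$$

Every window of length $\ell$ satisfies $\bar c\le\tau+C(W)/\ell$.

*Proof of Lemma 3.* The audit sample has expected size $n_s$, and the reference sample has expected size $\ell_r/2$. Let $y\in[\theta,1/32]$. By (7) and (10), they are respectively $(\epsilon_s,y)$-regular and $(\epsilon_r,y)$-regular, except with probability at most

$$6e^{-8}+\frac{2\tau}{y}+\frac{2\,\mathbb EC(W)}{y\ell_r}\le\frac1{64}+\frac{2\,\mathbb EC(W)}{y\ell_r}. \tag{12}$$

(a) Take $y=\theta_v$ in (12). On the regular event, (6) gives

$$U_j(\epsilon_s)\ge\mu_j-8\sigma_j\theta_v,\qquad U_v(-\epsilon_r)\le\mu_v+8\sigma_v\theta_v.$$

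The choice $j=j(v)$ gives $\mu_j-\mu_v\ge32\theta_v(\sigma_v+\sigma_j)$. The window therefore cannot pass.

(b) Take $y=\theta$. Maturity gives $\epsilon_r\le\theta$. On the regular event,

$$U_j(\epsilon_s)\le\mu_j+\Delta_j/2+8\sigma\theta,\qquad U_v(-\epsilon_r)\ge\mu_{i^\star}-16\sigma\theta.$$

Since $24\sigma\theta<\Delta_j/2$, the window cannot fail.

(c) Here $\epsilon_s,\epsilon_r\le\theta$, and both expected sample sizes are at least $4^r$. If both samples are $(\theta,\theta)$-regular, each endpoint is within $16\sigma\theta$ of its center. Since $32\sigma\theta<\Delta_j$, failure is then impossible.

The condition $C(W)<\theta\ell_r/8$ implies $\bar c\le\theta/4$. By (8), the probability in question is at most $8e^{-4^r\theta^2}$. Now use $\theta\ge\eta_r$ and (10).

(d) By the definition of $\phi_i$, one of $j=j(i)$ and $j=i^\star$ satisfies $\mu_j-\mu_i\ge32\phi_i(\sigma_i+\sigma_j)$. If the survey samples of $i$ and $j$ are $(\phi_i,\phi_i)$-regular, their errors at $\epsilon=0$ are at most $12\phi_i\sigma_i$ and $12\phi_i\sigma_j$. Then $U_j(0)>U_i(0)$, so $v_k\ne i$.

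Each survey sample has expected size $n_k\ge4^k$. The condition $C(W)<\phi_i\ell_k/8$ implies $\bar c\le\phi_i/4$. Apply (8) and (10) as in (c). □

## C COMPLETE ASCENT PROOF

We use the following drift inequality twice. If nonnegative variables $x_b$ have finite means, $y_b\ge0$, and $\mathbb Ex_{b+1}\le\frac12\mathbb Ex_b+\mathbb Ey_b$ for all $b\ge0$, then

$$\mathbb E\sum_bx_b\le2\,\mathbb Ex_0+2\,\mathbb E\sum_by_b. \tag{13}$$

To see this, sum finitely many of the inequalities, rearrange, and apply monotone convergence.

*Proof of Lemma 4.* For $i\ne i^\star$, the definitions and $D\le\Pi$ give

$$D\theta\le\omega_i\le\min\{2D,\ 33\Pi\theta_i,\ 33(D+2\sigma)\phi_i\}. \tag{14}$$

Also $DK\le B$, by (11).

*Step 1: wrong elections.* Let $k\in\mathcal W$, put $i=v_k$, and let $W$ be survey $k$. There are three cases.

- If $\phi_i<\eta_k$, then $k<k_0$, because $\phi_i\ge\theta$. In this case $\omega_i\ell_k\le33(D+2\sigma)\eta_k\ell_k\le33(D+2\sigma)\theta\ell_{k_0}$.
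- If $C(W)\ge\phi_i\ell_k/8$, then $\omega_i\ell_k\le264\,\Pi\,C(W)$, because $\phi_i\ge\theta_i$.
- The remaining case contributes at most $2D\,2^{-k}$ in expectation, by Lemma 3(d) summed over $i$.

Surveys are disjoint, so summing over $k$ gives

$$\mathbb E\sum_{k\in\mathcal W}\omega_{v_k}\ell_k\lesssim B. \tag{15}$$

*Step 2: wrong reigns.* Fix $k$. On $\{k\in\mathcal W\}$, let $W_b$ be window $b$ of the neighbor $j(v_k)$. Let $x_b$ be $\omega_{v_k}$ times its scheduled length. If this window does not exist, set $x_b=0$ and $W_b=\varnothing$. Each $x_b$ is bounded by $2D\ell_{k+b}$.

A failure divides the length by eight, and a pass multiplies it by eight. Lemma 3(a) and (14) give

$$\mathbb Ex_{b+1}\le\Big(\frac18+\frac8{64}\Big)\mathbb Ex_b+528\,\Pi\,\mathbb EC(W_b).$$

These windows cover the reign, so $\omega_{v_k}L_k\le\sum_bx_b$ on $\{k\in\mathcal W\}$. They are disjoint over all $b$ and $k$. Applying (13), summing over $k$ and using (15) proves the first bound.

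*Step 3: ended reigns of $i^\star$.* If $\rho_k<k_0$, then $k<k_0$ by Lemma 2. Such epochs contribute at most $Dk_0\theta\ell_{k_0}$.

Otherwise the reign is ended by a mature failing window $W$ with $s\ge r-2$. If $C(W)\ge\theta\ell_r/8$, then $D\theta\ell_r\le8D\,C(W)$. Only one window per reign is charged, so these terms total at most $8DC_T$.

For the remaining terms, sum Lemma 3(c) over epochs, neighbors and window numbers. Lemma 2 bounds their expected total by

$$D\sum_{k\ge1}\sum_{b\ge0}2^{-k-b/5}\le8D.$$

This proves the second bound.

*Step 4: restarts.* Epochs $k\le k_0$ contribute at most $Dk_0\theta\ell_{k_0}$ to $DK\sum_kn_k$. For $k>k_0$, (11) gives $DKn_k\le8D\theta\ell_{k-1}$.

Epoch $k$ occurs only if $k-1\in\mathcal W\cup\mathcal E$. If $k-1\in\mathcal W$, then $D\theta\le\omega_{v_{k-1}}$. If $k-1\in\mathcal E$, then $\rho_{k-1}\ge k-1$. The first two bounds therefore imply the third. □

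## D DETAILED REGRET PROOF

By Lemma 2, an immature window has epoch number below $k_0$ and window number below $5k_0$. Each arm therefore has at most $5k_0^2$ immature windows in the whole run. Each of them has $s\le r<k_0$, so

$$D\sum_{\text{immature windows}}n_s\le5Dk_0^2Kn_{k_0}\le5B. \tag{16}$$

*Proof of Lemma 5. Step 1: sample sizes contract.* Fix $k$ and $j\in\mathcal N(i^\star)$. Suppose $v_k=i^\star$ and window $W_b$ of $j$ begins by round $T$ in state $(r,s)$. Set $x_b=n_s$ in this case and $x_b=0$ otherwise. Then $x_b\le n_{k+2b}$, and the expected number of audit pulls of $j$ made by round $T$ in this reign is at most $\mathbb E\sum_bx_b$.

Condition on the past at the start of $W_b$. There are three cases.

- If $W_b$ is immature, then $x_{b+1}\le16n_s$.
- If $\epsilon_s>\Delta_j/(16\sigma_j)$, then $2^s<\sigma_j/(2\Delta_j)$, so $x_{b+1}\le16n_s\le2^{15}\sigma_j^2/\Delta_j^2$.
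- Otherwise Lemma 3(b) applies, and $n_s/\ell_r\le\theta/K$ by (11). Hence
$$\mathbb Ex_{b+1}\le\frac{n_s}4+2^{13}+16n_s\Big(\frac1{64}+\frac{2\,\mathbb EC(W_b)}{\theta\ell_r}\Big)\le\frac{x_b}2+2^{13}+\frac{32}K\,\mathbb EC(W_b).$$

Apply (13), multiply by $\Delta_j$, and sum over $j$ and $k$. The initial terms contribute $\lesssim B$ by the third bound of Lemma 4. The immature terms contribute $\lesssim B$ by (16). The windows of each fixed $j$ are disjoint, so the corruption terms contribute $\lesssim D\,\mathbb EC_T\le B$.

The expected regret in question is therefore

$$\lesssim B+\sum_{j\in\mathcal N(i^\star)}\Big(\Delta_j+\frac{\sigma_j^2}{\Delta_j}\Big)\mathbb Ew_j, \tag{17}$$

where $w_j$ counts the windows of $j$ begun by round $T$ in reigns of $i^\star$.

*Step 2: only one reign pays the logarithm.* At most one reign never ends. Since $T\le\ell_{\log(eT)}$, Lemma 2 gives

$$w_j\le5\log(eT)+15\sum_{k\in\mathcal E}\rho_k.$$

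Moreover $A\le DK(1+\sigma^2/g^2)\le DK\theta^{-2}$. For $r\ge k_0$, (11) therefore yields $Ar\le DK4^r\le D\theta\ell_r$. At most $k_0$ epochs have $\rho_k<k_0$, so

$$A\sum_{k\in\mathcal E}\rho_k\le D\theta\sum_{k\in\mathcal E}\ell_{\rho_k}+Dk_0\theta\ell_{k_0}.$$

The right side has expectation $\lesssim B$ by Lemma 4. Substitution in (17) completes the proof. □

*Proof of Theorem 6.* Every pull belongs to one of four classes.

1. *Pulls of the current leader in a reign, and default pulls of the previous leader in a survey.* Their regret is at most $D\ell_1+\sum_{k\in\mathcal W}\Delta_{v_k}(L_k+8\ell_k)$. Its expectation is $\lesssim B$ by Lemma 4.
2. *Recorded survey pulls.* Their expected regret is at most $DK\,\mathbb E\sum_kn_k\lesssim B$.
3. *Audit pulls under a wrong leader.* Immature windows cost at most $5B$ in expectation, by (16). In any round, the audit probabilities of the mature windows sum to at most $\theta$. These windows therefore cost at most $D\theta\,\mathbb E\sum_{k\in\mathcal W}L_k\lesssim B$.
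4. *Audit pulls under $i^\star$.* Lemma 5 bounds their expected regret by $\lesssim A\log(eT)+B$. They involve only arms in $\mathcal N(i^\star)$.

It remains to bound $k_0$. Its minimality gives $4^{k_0}\lesssim\delta^{-2}(k_0+\log K)$. Hence $k_0\lesssim\log(eK/\delta)$ and $2^{k_0}\lesssim\delta^{-1}\log^{1/2}(eK/\delta)$. Thus

$$k_0^2\,\theta\ell_{k_0}\lesssim K\delta^{-2}\log^{7/2}(eK/\delta).$$

Adding the four classes proves (9). Omitting the fourth proves the claim about distant arms. □

## E COMPLETE LOWER-BOUND PROOFS

*Proof of Theorem 8. Step 1: an instance with optimum $i$.* Unimodality makes $G$ connected. Let $d(u)$ be the distance from $u$ to $i$, and put $h=2\delta_i/(1-\delta_i)$. For $\lambda>0$, translate the laws to the centers

$$\mu'_u=\begin{cases}\mu_i+h\sigma_i,&u=i,\\ \mu_u-h\sigma_u,&d(u)=1,\\ \min_{j\in\mathcal N^+(i)}\mu'_j-\lambda\,d(u),&d(u)\ge2.\end{cases}$$

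Every neighbor $j$ of $i$ has $\mu_j-\mu_i\le\frac h2(\sigma_i+\sigma_j)$, so $\mu'_j<\mu'_i$. Every more distant arm has a neighbor that is closer to $i$ and has a larger new center. The new instance is therefore unimodal with optimum $i$. Write $\mathbb E'$ for expectation on it without corruption.

*Step 2: a long period without distant pulls.* The constant $\Gamma$ of the new instance does not depend on $\lambda$. Choose $\lambda>4\Gamma\log q$. Let $J(T)$ count the pulls outside $\mathcal N^+(i)$ by round $T$. Each has regret at least $\lambda$, so

$$\limsup_{T\to\infty}\frac{\mathbb E'J(T)}{\log T}\le\frac\Gamma\lambda<\frac1{4\log q}.$$

It follows that $\mathbb E'[J(T)-J(T/q)]\le1/4$ for infinitely many powers $T$ of $q$. Indeed, otherwise summing these increments would contradict the preceding display. Logarithmic regret also gives $\mathbb E'N_i(T)\ge3T/4$ for all large $T$. Fix any $T$ with both properties.

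*Step 3: the adversary.* On the original instance, add $\mu'_u-\mu_u$ to every arm $u$ through round $T/q$. Afterwards add these shifts only on $\mathcal N^+(i)$. For $t>T/q$, this gives $c_t=\min\{1,h\}\le3\delta_i$.

Couple this run with the uncorrupted run on the new instance, using the same noise and coins. They agree through round $T$ unless the latter pulls a distant arm in $(T/q,T]$. That event has probability at most $1/4$. Hence

$$\mathbb EN_i(T)\ge\mathbb E'N_i(T)-T/4\ge T/2,$$

which proves the first assertion.

*Step 4: the price.* Insert this adversary into the assumed upper bound, divide by $T$, and let $T\to\infty$ along the chosen sequence. Since $c_t\le1$ in every round,

$$\Delta_i/2\le\pi\big[1/q+(3\delta_i-\tau')_+\big].$$

Letting $q\to\infty$ gives $\tau'<3\delta_i$ and $\pi\ge\Delta_i/(6\delta_i)$. This holds for every $i\ne i^\star$. □

*Proof of Proposition 9.* We use the standard change-of-measure bound (Burnetas & Katehakis, 1996; see also Anonymous, 2027, Lemma 26). Suppose two instances differ only at arm $j$, which is suboptimal with law $P_j$ in the first and uniquely optimal with law $Q$ in the second. If a policy has regret $o(T^\alpha)$ for all $\alpha>0$ on both, then on the first

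$$\liminf_{T\to\infty}\mathbb EN_j(T)/\log T\ge1/\mathrm{KL}(P_j,Q).$$

Fix $j\in\mathcal N(i^\star)$. Raising its center above $\mu_{i^\star}$ preserves unimodality: $i^\star$ gains a better neighbor, and every other suboptimal arm keeps one.

A translation by $\Delta_j+\varepsilon$ has divergence $2(\Delta_j+\varepsilon)^2/\sigma_j^2$. The equal mixture of $P_j$ and its translate by $4\Delta_j$ is symmetric about $\mu_{i^\star}+\Delta_j$, has finite variance, and has divergence at most $\log2<1$. Using both alternatives and letting $\varepsilon\downarrow0$ gives

$$\liminf_{T\to\infty}\frac{\mathbb EN_j(T)}{\log T}\ge\max\Big\{1,\frac{\sigma_j^2}{2\Delta_j^2}\Big\}\ge\frac13\Big(1+\frac{\sigma_j^2}{\Delta_j^2}\Big).$$

Multiply by $\Delta_j$ and sum over the neighbors of $i^\star$. □
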